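# Valid constraints for Point Packing in a Convex body of any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the placement of $n$ points in a convex body $K\subset\mathbb R^d$ so that their smallest Euclidean distance $m$ is maximal. For the square, Locatelli and Raber showed that some optimal solution touches each side at short intervals, and Costa used this to fix points on the sides. We prove a contact theorem for all dimensions and all convex bodies. Among the largest sets of points of $K$ at mutual distances at least 1, there is one whose points lying exactly on the boundary come within a distance $C_d$ of every boundary point. Hence, for fixed $K$ and large $n$, some optimal solution has order $n^{(d-1)/d}$ points on the boundary, the largest order possible. The constant $C_d$ is explicit and depends only on $d$, but it is of tower type. The contact theorem fails for the maximum norm in $\mathbb R^3$. For the cube, we also show that all $n$ points can be confined to prescribed boxes of side $O_d(n^{-1/d})$. The resulting formulation has a linear relaxation whose value is within a factor depending only on $d$ of the optimum.

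*Keywords:* sphere packing, maximin distance design, valid constraints, nonconvex NLP, balanced random walk

## 1. Introduction

Packing equal balls in a container is a standard test problem of global optimization, and its solutions serve in statistics as maximin distance designs [1]. For a convex container the centres of the balls range over a convex set, so the problem takes the following form.

> Point Packing in a Convex body (PPC). Given a convex body $K\subset\mathbb R^d$, with $d\ge2$, and an integer $n\ge2$, choose $n$ points of $K$ whose smallest pairwise Euclidean distance $m$ is as large as possible.

We write $m^*$ for the optimal distance. With $\alpha=m^2$, the usual formulation is

$$\max\ \alpha\qquad\text{s.t.}\qquad |x_i-x_j|^2\ge\alpha\quad(1\le i<j\le n),\qquad x_i\in K\quad(1\le i\le n).\tag{1}$$

Its convex relaxations are weak. For the unit square, $\alpha^*$ has order $1/n$. Yet the linear and semidefinite bounds studied by Anstreicher [2] and Khajavirad [3] stay above a positive constant, even with the symmetry-breaking constraints considered there.

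One remedy is to impose properties that some optimal solution is known to have. Locatelli and Raber [4] proved such properties along the sides of the square. From them, Costa [5] deduced that order $\sqrt n$ points can be fixed on two opposite sides, and he pointed to tighter variable bounds as one reason for the gain that he observed. This raises two questions. Can points be fixed on the boundary for other containers and in higher dimensions? Can the bounds be tightened for all the variables, and not only for those near the boundary?

We know of no answer to the first question for $d\ge3$, even for the cube. Work on the cube has concentrated on particular values of $n$ and particular families [6, 7]. For smooth containers, Schürmann [8] showed that large optimal packings cannot have a simple structure, such as that of a piece of a lattice. The attraction of distance-based designs to the boundary is familiar in practice, and methods have been devised to counter it (see [9]). It is not hard to find points exponentially close to the boundary, but to fix a variable we need points exactly on it.

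We answer the first question for all convex bodies, and the second for cubes.

- Every convex body in $\mathbb R^d$ has a maximum packing that touches the boundary within a bounded distance of each boundary point. The bound depends only on $d$ (Theorem 1). For fixed $K$, this gives the optimal order $n^{(d-1)/d}$ for the number of boundary points (Corollary 1).
- If the unit cube is divided into $n$ boxes of equal volume, some optimal solution has its $i$-th point within $(3d+2)m^*$ of the $i$-th box, for every $i$ (Theorem 2).
- For the cube, both kinds of constraints can be imposed together (Theorem 3). The linear relaxation is then within a factor depending only on $d$ of the optimum (Corollary 3).

No knowledge of the densest packings of $\mathbb R^d$ is needed. The constant in Theorem 1 is enormous, and for the square it does not compete with that of [4]. The theorem does depend on the Euclidean distance: we show that it is false for the maximum norm in $\mathbb R^3$ (Proposition 1).

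## 2. Improved formulation for the PPC problem

We first prove the contact theorem for arbitrary convex bodies. We then turn to the cube, derive bounds for all the variables, and combine the two results in one formulation.

It is convenient to rescale. A *packing* is a finite set whose points are at mutual distances at least 1. A packing in $K$ is *maximum* if it has the largest possible number of points. A maximum packing in $K/m^*$ has at least $n$ points, and any $n$ of them, multiplied by $m^*$, form an optimal solution of PPC.

### 2.1. Fixing points on the boundary

The planar result behind [5] is the following. It is our model, but we do not use it.

**Property 1** (Locatelli and Raber [4])**.** *For $K=[0,1]^2$, some optimal solution leaves no stretch of length $2m^*$ of any side empty.*

For $x\in K$, let $h(x)$ be the distance from $x$ to $\partial K$. We call it the *height* of $x$. The function $h$ is concave and 1-Lipschitz on $K$. Points of a packing with height 0 are its *contact points*.

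A packing $X\subset K$ is *settled* if neither of the following operations produces a packing:

- adding a point of $\partial K\setminus X$;
- replacing a point of positive height by a point of $\partial K\setminus X$.

Each operation increases the number of contact points and does not decrease $\#X$. So every packing becomes settled after finitely many operations, and settled maximum packings exist.

Moving single points to the wall is the idea of [4]. The first lemma describes what can prevent such a move in any dimension.

**Lemma 1.** *Let $X$ be a settled packing in $K$, and let $p\in X$ have $h(p)>0$. There are weights $\lambda_q\ge0$ with sum 1, indexed by the points $q\in X$ with $|q-p|\le1+2h(p)$, such that*

$$\Big|\sum_q\lambda_q\,q-p\Big|\le\tfrac32h(p),\qquad\sum_q\lambda_q\,h(q)\le\tfrac12h(p).\tag{2}$$

*Proof.* Write $h=h(p)$. Let $f$ be a point of $\partial K$ nearest to $p$, and let $\nu=(p-f)/h$. Then $K$ contains the ball of radius $h$ about $p$, and lies in the half-space $\nu\cdot(x-f)\ge0$. Let $X_p=\{q\in X:|q-p|\le1+2h\}$, which includes $p$. We claim that the convex hull of $X_p$ contains a point $c$ with $|c-f|\le h/2$.

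If not, there is a unit vector $u$ with $u\cdot(q-f)>h/2$ for all $q\in X_p$. Taking $q=p$ gives $u\cdot\nu>1/2$. Let $z=p-\tau u$ be the last point of $K$ on the ray from $p$ in direction $-u$. Then $z\in\partial K$. The inscribed ball and the half-space give $h\le\tau<2h$.

For $q\in X_p$ we have $u\cdot(q-p)=u\cdot(q-f)-h\,u\cdot\nu>-h/2$, and therefore

$$|z-q|^2-|p-q|^2=\tau^2+2\tau\,u\cdot(q-p)>\tau(\tau-h)\ge0.$$

For $q\in X\setminus X_p$ we have $|z-q|>1+2h-\tau>1$. So $p$ can be replaced by $z$, which is impossible. This proves the claim.

Write $c=\sum\lambda_q q$ as a convex combination of $X_p$. Then $|c-p|\le3h/2$. By concavity, $\sum\lambda_qh(q)\le h(c)\le|c-f|\le h/2$. □

**Lemma 2.** *Let $X$ be a settled packing in $K$, let $z\in\partial K$, and let $t\ge0$ be an integer. Some $p\in X$ satisfies $h(p)\le2^{-t}$ and $|p-z|\le t+5$.*

*Proof.* Since $X$ is settled, there is $p_0\in X$ with $|p_0-z|<1$, and so $h(p_0)<1$. Suppose that $h(p_s)\le2^{-s}$. If $h(p_s)=0$, put $p_{s+1}=p_s$. Otherwise Lemma 1 gives $p_{s+1}\in X$ with $h(p_{s+1})\le2^{-s-1}$ and $|p_{s+1}-p_s|\le1+2^{1-s}$. Summing the distances shows that $p=p_t$ works. □

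This descent may continue for arbitrarily many steps without reaching height 0. To reach it within a bounded distance, we use both inequalities in (2) and regard the weights as transition probabilities.

Fix a settled packing $X$, and let $V=\{p\in X:h(p)\le1/2\}$. We define a stochastic matrix $P$ on $V$. If $h(p)=0$, put $P(p,p)=1$. Otherwise take the weights of Lemma 1, and transfer to $p$ itself all the weight carried by points outside $V$. By (2), the transferred weight is at most $h(p)$. The transfer does not increase the mean height, and it moves the barycentre by at most $2h(p)$.

Let $(\xi_t)$ be the Markov chain with matrix $P$, and let $\mathbb E_p$ denote expectation when $\xi_0=p$. Then

$$|\xi_{t+1}-\xi_t|\le2,\qquad\mathbb E_p\,h(\xi_1)\le\tfrac12h(p),\qquad|\mathbb E_p\,\xi_1-p|\le4h(p).$$

Iterating gives, for all $t\ge0$,

$$\mathbb E_p\,h(\xi_t)\le2^{-t}h(p),\qquad|\mathbb E_p\,\xi_t-p|\le8h(p).\tag{3}$$

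For $s\le t$, the second inequality and the Markov property give $|\mathbb E_p[\xi_t\mid\xi_s]-\xi_s|\le8h(\xi_s)$. Hence, for every unit vector $e$,

$$\mathbb E_p|e\cdot(\xi_s-p)|\le\mathbb E_p|e\cdot(\xi_t-p)|+8h(p).\tag{4}$$

At low points the chain is thus nearly a martingale, while its mean height halves at each step. Martingale walks on $\mathbb Z^d$, called balanced walks, are usually studied through maximum principles [10, 11], and Berger and Deuschel [12] handle degenerate ones by grouping several steps into one. We borrow this point of view. Here, however, the state space is arbitrary and nothing prevents degeneracy, so we argue by induction on the number of directions in which the chain can move.

Let $a\ge3$ be an integer and let $0\le k\le d$. We call $p\in V$ *$(k,a)$-flat* if $h(p)\le1/a$ and there is a $k$-dimensional linear subspace $W$ such that

$$\mathbb E_p\operatorname{dist}(\xi_t-p,W)\le1/a\qquad(0\le t\le a).$$

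We attach to $a$ the parameters

$$T=60a,\qquad R=3T^3,\qquad M=(7T^3)^d,\qquad\theta=\frac1{T^2M},\qquad F(a)=T\theta^{-M}.\tag{5}$$

**Lemma 3.** *If $k\ge1$ and $p$ is $(k,F(a))$-flat, then there is a $(k-1,a)$-flat point $q$ with $|q-p|\le R$.*

*Proof.* Let $W$ be a subspace witnessing the flatness of $p$, and let $B$ be the closed ball of radius $R$ about $p$. Comparing volumes gives $\#(V\cap B)\le(2R+1)^d\le M$.

*Choice of $q$.* Form a directed graph on $V\cap B$, with an arc from $x$ to $x'$ whenever $P^T(x,x')\ge\theta$. Let $S$ be the set of vertices reachable from $p$, including $p$. Let $q$ be a point of least height in $S$. Then $h(q)\le h(p)\le1/F(a)\le1/T$.

If $h(q)=0$, the chain never leaves $q$, so $q$ is $(k-1,a)$-flat. Assume from now on that $h(q)>0$, and start the chain at $q$.

All points of $S$ have height at least $h(q)$. By (3), the probability that $\xi_T\in S$ is therefore at most $2^{-T}\le T^{-2}$. No arc leaves $S$, so the probability that $\xi_T\in B\setminus S$ is at most $M\theta=T^{-2}$. Thus

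$$\Pr\nolimits_q(\xi_T\in B)\le2T^{-2}.\tag{6}$$

*The chain from $q$ hardly moves radially.* Let $y=q-p$ and $w=\xi_T-q$, so that $|w|\le2T$. By (6), the chain can leave $B$ in $T$ steps. Hence $|y|\ge R-2T\ge2T^3$. Put $e=y/|y|$.

If $\xi_T\notin B$, then $|y+w|>|y|$, and so

$$e\cdot w\ge-\frac{|w|^2}{2|y|}\ge-\frac1T.$$

In all cases $e\cdot w\ge-2T$. By (6), the negative part of $e\cdot w$ has expectation at most $1/T+4/T=5/T$. By (3), $|\mathbb E_q\,e\cdot w|\le8/T$. It follows that $\mathbb E_q|e\cdot w|\le18/T$, and (4) gives

$$\mathbb E_q|e\cdot(\xi_t-q)|\le26/T\qquad(0\le t\le T).\tag{7}$$

*The chain from $q$ stays near $W$.* There is a path from $p$ to $q$ with $j\le M-1$ arcs. So the chain started at $p$ is at $q$ at time $jT$ with probability at least $\theta^M$. For $0\le t\le T$ we have $jT+t\le MT\le F(a)$. The Markov property and the flatness of $p$ give

$$\mathbb E_q\operatorname{dist}(\xi_t-p,W)\le\theta^{-M}\,\mathbb E_p\operatorname{dist}(\xi_{jT+t}-p,W)\le\frac{\theta^{-M}}{F(a)}=\frac1T.$$

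The case $t=0$ says that $\operatorname{dist}(y,W)\le1/T$. Consequently

$$\mathbb E_q\operatorname{dist}(\xi_t-q,W)\le2/T\qquad(0\le t\le T).\tag{8}$$

*The new subspace.* Since $\operatorname{dist}(e,W)\le1/2$, the orthogonal projection $e'$ of $e$ onto $W$ has length at least $1/2$. So $W'=W\cap e^\perp$ has dimension $k-1$. If $v'$ is the projection of a vector $v$ onto $W$, then

$$\operatorname{dist}(v,W')\le|v-v'|+\frac{|e\cdot v'|}{|e'|}\le3\operatorname{dist}(v,W)+2|e\cdot v|.$$

By (7) and (8), $\mathbb E_q\operatorname{dist}(\xi_t-q,W')\le58/T\le1/a$ for $0\le t\le T$. Hence $q$ is $(k-1,a)$-flat. □

Define $a_0=3$ and $a_k=F(a_{k-1})$ for $1\le k\le d$, and put $C_d=a_d$. This number is bounded by a tower of exponentials of height $O(d)$.

**Theorem 1.** *Let $K\subset\mathbb R^d$ be a convex body and let $X$ be a settled packing in $K$. Then every point of $\partial K$ is within distance $C_d$ of a point of $X\cap\partial K$. In particular, $K$ has a maximum packing with this property.*

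*Proof.* Let $z\in\partial K$. Lemma 2 gives $p_d\in X$ with $h(p_d)\le1/a_d$ and

$$|p_d-z|\le\lceil\log_2a_d\rceil+5\le a_d/2.$$

This point is $(d,a_d)$-flat, with $W=\mathbb R^d$. Applying Lemma 3 repeatedly, we obtain points $p_{d-1},\dots,p_0$ such that $p_k$ is $(k,a_k)$-flat and

$$|p_k-p_{k-1}|\le3(60a_{k-1})^3\le a_k/4.$$

Since $a_k\ge2a_{k-1}$, these distances sum to at most $a_d/2$. Hence $|p_0-z|\le C_d$.

The point $p_0$ is $(0,3)$-flat, so $\mathbb E_{p_0}|\xi_1-p_0|\le1/3$. Distinct points of $X$ are at distance at least 1, so $P(p_0,p_0)\ge2/3$. Then

$$\tfrac23h(p_0)\le\mathbb E_{p_0}h(\xi_1)\le\tfrac12h(p_0),$$

which forces $h(p_0)=0$. □

Let $\mathcal S(K)$ be the surface area of $K$, and let $\sigma_d$ be that of the unit ball.

**Corollary 1.** *For every convex body $K\subset\mathbb R^d$ and every $n\ge2$, some optimal solution of PPC has at least*

$$\min\Big\{n,\ \frac{\mathcal S(K)}{\sigma_d\,(C_d\,m^*)^{d-1}}\Big\}$$

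*points on $\partial K$. For fixed $K$ and $n\to\infty$, the largest number of boundary points in an optimal solution is $\Theta(n^{(d-1)/d})$.*

*Proof.* Take a settled maximum packing in $K/m^*$ and multiply it by $m^*$. By Theorem 1, the balls of radius $r=C_dm^*$ about its contact points cover $\partial K$. Surface area is monotone on convex bodies, so each ball covers an area of at most $\sigma_dr^{d-1}$. Now select $n$ points of the packing, taking contact points first.

For fixed $K$, a grid and a volume comparison give $m^*=\Theta(n^{-1/d})$. This yields the lower estimate. For the upper estimate, the open balls of radius $m^*/2$ about the boundary points of a solution are disjoint. They lie in the $m^*/2$-neighbourhood of $\partial K$, whose volume is $O(m^*)$. □

If a small loss in distance is tolerated, Lemma 2 alone gives a small constant that does not depend on $d$.

**Corollary 2.** *Let $X$ be a settled packing in $K$, and let $t\ge2$ be an integer. There is a subset of $K$ with $\#X$ points, at mutual distances at least $1-2^{1-t}$, whose points on $\partial K$ come within $t+6$ of every point of $\partial K$.*

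*Proof.* Move each point of height at most $2^{-t}$ to a nearest boundary point, and apply Lemma 2. □

### 2.2. Other constraints

We now take $K=[0,1]^d$ and bound all the variables. The method is to compare point counts with volumes and then apply Hall's marriage theorem, as Laczkovich [13] did for uniformly spread sets. The counts come from replacement arguments of the kind used for completely saturated packings [14].

Let $N(L)$ be the size of a maximum packing in $Q=[0,L]^d$, and let

$$\delta=\sup_{L>0}\frac{N(L)}{(L+1)^d}.$$

A packing in a cube of side $L$ can be repeated with period $L+1$. So there are periodic sets, with mutual distances at least 1, whose densities are arbitrarily close to $\delta$. By averaging over their translates, every compact set $A$ contains a packing with at least $\delta\operatorname{vol}A$ points. In particular,

$$\delta L^d\le N(L)\le\delta(L+1)^d.\tag{9}$$

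For $A\subset Q$, let $A_r$ be the set of points of $Q$ at distance at most $r$ from $A$ in the maximum norm $\|\cdot\|_\infty$.

**Lemma 4.** *Let $X$ be a maximum packing in $Q$. For every compact $A\subset Q$ and every $Y\subset X$,*

$$\#(X\cap A_1)\ge\delta\operatorname{vol}A,\qquad\#Y\le\delta\,(1+2/L)^d\operatorname{vol}Y_2.$$

*Proof.* Replacing $X\cap A_1$ by any packing in $A$ gives a packing in $Q$. Since $X$ is maximum, the first inequality follows.

For the second, let $Z=Y+[-1,1]^d$ and $D=L+3$. The translates of $Z$ by $D\mathbb Z^d$ are disjoint. Take a maximum packing in a large cube of side $L'$. By averaging, there is a vector $v$ such that at most $N(L')\operatorname{vol}Z/D^d$ of its points lie in $Z+v+D\mathbb Z^d$. Delete these points, and insert all the sets $Y+v+\gamma$, with $\gamma\in D\mathbb Z^d$, that lie in the large cube. The result is a packing, so

$$(1-o(1))\,(L'/D)^d\,\#Y\le N(L')\operatorname{vol}Z/D^d.$$

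Letting $L'\to\infty$ and using (9), we get $\#Y\le\delta\operatorname{vol}Z$.

The homothety of $[-1,L+1]^d$ onto $Q$ moves each point by at most 1 in the maximum norm. It therefore maps $Z$ into $Y_2$, and $\operatorname{vol}Z\le(1+2/L)^d\operatorname{vol}Y_2$. □

**Theorem 2.** *Let $[0,1]^d$ be the union of $n\ge2$ closed boxes $G_1,\dots,G_n$ with disjoint interiors, each of volume $1/n$. Then some optimal solution of PPC for the unit cube has $x_i$ within $(3d+2)m^*$ of $G_i$ in the maximum norm, for every $i$. Such a solution can be selected from $m^*X$, for any maximum packing $X$ in $[0,1/m^*]^d$.*

*Proof.* Put $L=1/m^*$, $\kappa=n/L^d$ and $r=3d$. We have $N(L)\ge n$, and $N(L')<n$ for $L'<L$. So (9) gives

$$\delta\le\kappa\le\delta(1+1/L)^d.$$

Let $I$ be a nonempty set of indices and let $A=\bigcup_{i\in I}L\,G_i$, so that $\#I=\kappa\operatorname{vol}A$. By Hall's theorem, it suffices to prove that $\#(X\cap A_{r+2})\ge\#I$. This is clear if $r\ge L$, so assume that $r<L$.

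Let $B\subset Q$ be compact and nonempty, with $\operatorname{vol}B\le L^d/2$. Then $B_r\supset(1-r/L)B+(r/L)Q$, and $L\ge2^{1/d}(\operatorname{vol}B)^{1/d}$. Also $r(2^{1/d}-1)\ge3\ln2>2$. The Brunn–Minkowski inequality therefore gives

$$\operatorname{vol}B_r\ge\Big(1+\frac rL(2^{1/d}-1)\Big)^d\operatorname{vol}B\ge(1+2/L)^d\operatorname{vol}B.\tag{10}$$

If $\operatorname{vol}A\le L^d/2$, then Lemma 4 and (10) give

$$\#(X\cap A_{r+1})\ge\delta\operatorname{vol}A_r\ge\kappa\operatorname{vol}A=\#I.$$

If $\operatorname{vol}A>L^d/2$, let $Y=X\setminus A_{r+2}$, which we may assume to be nonempty. The set $Y_{r+2}$ is disjoint from $A$, so (10) applies to $B=Y_2$. By Lemma 4,

$$\#Y\le\delta\operatorname{vol}Y_{r+2}\le\kappa\,(L^d-\operatorname{vol}A)=n-\#I.$$

Since $\#X\ge n$, at least $\#I$ points of $X$ lie in $A_{r+2}$. □

### 2.3. Improved mathematical programming formulation

We now make the constraints for the cube depend only on $n$ and $d$. Let $g$ be the largest integer with $g^d<n$. A grid and the pigeonhole principle give

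$$1/g\le m^*\le U_n,\qquad\text{where }U_n=\sqrt d/g.\tag{11}$$

Split the $n$ indices into $g$ groups whose sizes differ by at most one. Cut the cube along the first coordinate into slabs whose widths are proportional to these sizes. Repeat this in each slab for the second coordinate, and so on. Finally, divide each of the $g^d$ boxes equally among its indices.

Every group that is split has at least $g$ members, so each part receives a fraction at most $2/g$ of it. We obtain boxes $G_1,\dots,G_n$ of volume $1/n$, with sides at most $2/g\le2U_n$. Let $c_i$ be the centre of $G_i$.

Put $\rho=C_dU_n$ and $s=\lfloor1/(10\rho)\rfloor$. Divide each facet of the cube into $s^{d-1}$ equal cubes of dimension $d-1$, and call their centres *anchors*. There are none if $s=0$. In the maximum norm, each anchor $z$ is at distance at least $5\rho$ from the other anchors and from all facets except its own facet $\Phi(z)$.

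For each anchor $z$, fix an index $i(z)$ with $z\in G_{i(z)}$. These indices are distinct. Define

$$r_i=\begin{cases}4\rho&\text{if }\|c_i-z\|_\infty\le2\rho\text{ for some anchor }z,\\(3d+3)U_n&\text{otherwise.}\end{cases}$$

The improved formulation is

$$\max\quad\alpha\tag{12}$$

$$\text{s.t.}\quad|x_i-x_j|^2\ge\alpha\qquad(1\le i<j\le n)\tag{13}$$

$$x_i\in[0,1]^d,\quad\|x_i-c_i\|_\infty\le r_i\qquad(1\le i\le n)\tag{14}$$

$$x_{i(z)}\in\Phi(z)\qquad\text{for every anchor }z.\tag{15}$$

Constraints (14) and (15) are just bounds on the variables. For fixed $d$ and large $n$, they confine every point to a box of side $O(n^{-1/d})$, and they fix $s^{d-1}=\Theta(n^{(d-1)/d})$ points on each facet.

**Theorem 3.** *For all $d\ge2$ and $n\ge2$, the optimal value of (12)–(15) is $(m^*)^2$, where $m^*$ is the optimal distance for the unit cube.*

*Proof.* It suffices to find an optimal solution of PPC that satisfies (14) and (15). Take a settled maximum packing in $[0,1/m^*]^d$ and multiply it by $m^*$. By Theorem 2, we can label $n$ of its points so that

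$$\|x_i-c_i\|_\infty\le(3d+3)U_n\le\rho.$$

For each anchor $z$, Theorem 1 gives a contact point $y_z$ within $\rho$ of $z$. This point must lie on $\Phi(z)$. If $y_z$ has no label, move the label $i(z)$ to it. If it has a label $j\ne i(z)$, exchange the labels $j$ and $i(z)$.

The points involved in this operation, and the centres $c_{i(z)}$ and $c_j$, are all within $2\rho$ of $z$ in the maximum norm. So the operations for different anchors do not interfere. Each label that moves has $r_i=4\rho$, and its new point is within $4\rho$ of $c_i$. Thus (14) and (15) hold. □

## 3. Strength and limits of the constraints

We report no computations, since (15) takes effect only for extremely large $n$. Instead, we estimate the bound available at the root of a spatial Branch-and-Bound tree, and we examine the role of the Euclidean distance.

Replace each squared distance in (13) by its concave envelope over the bounds (14) and (15). This gives a linear program. Let $\bar\alpha$ be its value.

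**Corollary 3.** *For all $d\ge2$ and $n\ge2$, we have $(m^*)^2\le\bar\alpha\le d^2(6d+8)^2\,(m^*)^2$.*

*Proof.* The first inequality follows from Theorem 3. For the second, let $G_i$ contain the centre of the cube, and let $G_j$ be another box that touches it. If there are anchors, then $\rho\le1/10$, and both $c_i$ and $c_j$ are at distance at least $1/2-3U_n>2\rho$ from all of them. So in every case $r_i=r_j=(3d+3)U_n$.

On the bounds (14), we then have $\|x_i-x_j\|_\infty\le(6d+8)U_n$. A concave envelope does not exceed the maximum of the function, so $\bar\alpha\le d(6d+8)^2U_n^2$. Finally, $U_n\le\sqrt d\,m^*$ by (11). □

The inequality $\alpha\le U_n^2$ could of course be added by hand. The point of Corollary 3 is that the convexified distance constraints themselves now give the right order. For the relaxations in [2, 3], the corresponding ratio grows linearly with $n$.

One might expect Theorem 1 to hold for every norm. The following example shows that it does not. It is based on the interlocking layer of cubes described by Dyskin, Estrin, Kanel-Belov and Pasternak [15].

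**Proposition 1.** *Define packings by the maximum norm. For every integer $k\ge1$, there is a three-dimensional convex polytope with a unique maximum packing. This packing has $(k+1)(k+2)/2$ points, of which only $3k$ lie on the boundary, and some boundary point is at Euclidean distance at least $k/3$ from all these $3k$ points.*

*Proof.* In the plane $\Pi=\{x:x_1+x_2+x_3=0\}$, let $\Lambda$ be the hexagonal lattice generated by

$$b_1=(1,-\tfrac12,-\tfrac12),\qquad b_2=(-\tfrac12,1,-\tfrac12),\qquad b_3=(-\tfrac12,-\tfrac12,1).$$

Its Euclidean Voronoi cell is the hexagon $H=\{x\in\Pi:\|x\|_\infty\le1/2\}$. Let $\Delta_k$ be the triangle with vertices $0$, $kb_1$ and $-kb_3$. Then $\Lambda_k=\Lambda\cap\Delta_k$ is a packing with $n=(k+1)(k+2)/2$ points.

*The planar problem.* We first show that $\Lambda_k$ is the only packing $X\subset\Delta_k$ with at least $n$ points. Let $\Delta$ be the translate of $\Delta_1$ with centroid 0. Its vertices are alternate vertices of $H$. The triangle $\Delta_k+\Delta$ consists of the triangles $\lambda+\Delta$, for $\lambda\in\Lambda_k$, and of the triangular holes between them. Each hole is covered by the three adjacent cells. So $\Delta_k+\Delta\subset\Lambda_k+H$.

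Take $v\in\Delta$ such that no point of $X+v$ lies on the boundary of a cell; this holds for almost all $v$. Let $\lambda_v(x)\in\Lambda_k$ be the lattice point nearest to $x+v$. An open cell contains at most one point of $X+v$. Hence $\lambda_v$ is a bijection from $X$ to $\Lambda_k$, and $\sum_x\lambda_v(x)$ does not depend on $v$.

For two such shifts $v$ and $v'$, the nearest-point property gives

$$(\lambda_v(x)-\lambda_{v'}(x))\cdot(v-v')\ge0,$$

with equality only if $\lambda_v(x)=\lambda_{v'}(x)$. Summing over $x$ shows that $\lambda_v(x)=\lambda(x)$ does not depend on $v$. By continuity, $x-\lambda(x)+v\in H$ for each vertex $v$ of $\Delta$, and so $|x-\lambda(x)+v|^2\le|v|^2$. The three vertices sum to 0, so adding these inequalities gives $x=\lambda(x)$.

*The polytope.* Let $o$ be the centroid of $\Delta_k$, and let $K_\varepsilon$ be the bipyramid over $\Delta_k$ with apexes $o\pm\varepsilon(1,1,1)$. By compactness, if $\varepsilon>0$ is small enough, then $K_\varepsilon$ has no packing with $n+1$ points. Moreover, every packing with $n$ points has the form $\{\lambda+u(\lambda):\lambda\in\Lambda_k\}$ with $\|u(\lambda)\|_\infty<1/8$.

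The points labelled $\lambda$ and $\lambda+b_i$ can then be at distance at least 1 only through their $i$-th coordinates. Therefore

$$u_i(\lambda+b_i)\ge u_i(\lambda)\qquad\text{whenever }\lambda,\ \lambda+b_i\in\Lambda_k.\tag{16}$$

Read indices modulo 3, and let $S_j$ be the set of lattice points on the side of $\Delta_k$ parallel to $b_j$. The rows in direction $b_i$ start on $S_{i-1}$ and end on $S_{i+1}$. Adding all the inequalities (16) gives

$$\sum_{j=1}^3\ \sum_{\lambda\in S_j}\big(u_{j-1}(\lambda)-u_{j+1}(\lambda)\big)\ge0.$$

The function $x_{j-1}-x_{j+1}$ attains its maximum over $K_\varepsilon$ exactly on the $j$-th side of $\Delta_k$. So every term of this sum is at most 0, and all terms must vanish. It follows that the points labelled by $S_j$ stay on the $j$-th side, and that equality holds throughout (16).

The corners lie on two sides each, so they do not move. On $S_j$, the vector $u$ is parallel to $b_j$, and $u_j$ is constant. Hence $u=0$ on all three sides. Equality in (16) now gives $u=0$ everywhere.

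Thus $\Lambda_k$ is the unique maximum packing in $K_\varepsilon$. Its contact points are the $3k$ points on the sides of $\Delta_k$. The inradius of $\Delta_k$ is $k/(2\sqrt2)>k/3$, so either apex is at distance at least $k/3$ from them. □

## 4. Conclusion

Fixing points on the boundary is valid for Euclidean point packing in every convex body of every dimension. For a fixed body and large $n$, it applies to a positive fraction of the number of points that fit on the boundary. In the cube, it can be combined with bounds of order $n^{-1/d}$ on all the variables, and these bounds bring the linear relaxation within a factor depending only on $d$ of the optimum.

The main open question is the true size of $C_d$. We do not know whether the tower produced by Lemma 3 reflects a real obstruction for settled packings. A small constant for the three-dimensional cube would make the facet constraints usable in exact computations. It would also be interesting to determine the norms for which Theorem 1 holds.
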